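# THE CRITICAL HORIZON IN NONPARAMETRIC ADAPTIVE CONTROL OF MARKOV PROCESSES UNDER THE AVERAGE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive policy which estimates the density of the observable i.i.d. disturbances in $x_{t+1}=F(x_t,a_t,\xi_t)$ and, at time $t$, acts optimally for the estimated model with a discount factor $\alpha_t\to1$. The models have Borel spaces, possibly unbounded costs subject to a drift condition of order $p>1$, and relative discounted values bounded in a weighted norm. Let the density be positive and Hölder on a cube, let it be estimated by a histogram at the usual rate $t^{-\gamma}$, and let $\alpha_t$ be nondecreasing. We prove that the policy is average optimal in all such models if and only if $(1-\alpha_t)^{-1}=o(t^{\nu^*})$, where
$$\nu^*=\min\{3\gamma,\ (1+4\gamma)/3,\ 1-(1-2\gamma)/p\}.$$
For a Lipschitz density on an interval and $p\ge3/2$ this exponent is $7/9$. It rises to $1$ if the histogram is recomputed only at powers of two. For a known density we characterize all admissible sequences $\alpha_t\to1$, monotone or not.

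**1. Introduction.** Consider a Markov control process

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

in which $F$ is known and the $\xi_t$ are observable i.i.d. random vectors in $\mathbb R^k$ with an unknown density $\varrho$. One way to minimize the long run average cost is to fix discount factors $\alpha_t\to1$, compute an estimate $\varrho_t$ at each time $t$, and take an action that is nearly optimal in the $\alpha_t$-discounted problem with density $\varrho_t$. We call $N_t:=(1-\alpha_t)^{-1}$ the *horizon* at time $t$.

For bounded costs this policy goes back to Gordienko [3] and to Hernández-Lerma and Cavazos-Cadena [5]. Minjárez-Sosa [7] proved its optimality for unbounded costs under two restrictions on $\{\alpha_t\}$. If the estimation error has order $t^{-\gamma}$, his proof needs $N_t=O(t^\nu)$ with $\nu<\gamma/3$ (see (31) in [7]). It also needs the number $\kappa(n)$ of changes of $\alpha_t$ up to time $n$ to be $o(n)$. Thus the discount factor is frozen most of the time, whereas the estimate changes at every step. We ask which sequences $\{\alpha_t\}$ really give an optimal policy, and which of the two objects ought to be frozen.

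The argument in [7] uses ergodicity through the results of [4], chiefly the boundedness of the relative discounted value functions. We take this boundedness, together with a drift inequality, as the definition of our class of models. The answers are as follows.

- For a positive Hölder density on a cube, a histogram that incorporates every new observation, and nondecreasing $\alpha_t$, the condition $N_t=o(t^{\nu^*})$ is necessary and sufficient for optimality throughout the class. If the histogram is frozen between powers of two, the exact condition is $N_t=o(t^{3\gamma})$ (Theorem 5.2). For a Lipschitz density on an interval and $p\ge 3/2$, the exponent $\gamma/3=1/9$ is thus replaced by $7/9$ and $1$, respectively.
- If the density is known, optimality throughout the class holds exactly when $N_{t+1}/N_t\to1$ along a set of times of density one. This is the sharp form of the condition $\kappa(n)=o(n)$. It remains sufficient for any estimator whose weighted $L_1$ error is $o(1/N_t)$ in probability (Theorem 5.3).
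- In the smaller class defined by the minorization condition of [7], and with a consistent estimator, every sequence $\alpha_t\to1$ works (Proposition 5.4).

That a short horizon protects against model error is a theme of Jiang et al. [6]. The sharpest related results known to us are those of Zurek and Chen [13], [14], who bound the loss of discounted and undiscounted planning from data in terms of the spans of the true and the estimated values. They treat finite models and a stationary policy computed from one sample. Zhou, Song and Yüksel [12] treat Borel models, again for a stationary policy, under minorization or Lipschitz hypotheses. These bounds do not account for the cost of replanning at each step, which produces two of the three terms in $\nu^*$. Frequent replanning is known to harm optimistic algorithms [9], but in our setting there is no exploration, since the observations do not depend on the actions.

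The main tool for sufficiency is a quadratic correction of the estimated value function (Lemma 4.3). It is a one-sided, weighted relative of the total variance argument of [1], combined with a Hellinger change of measure of the kind used in [11]. For necessity we construct stopping problems in which the controller keeps paying to postpone stopping, much like the naive procrastinator of [8].

Sections 2 and 3 describe the model and the assumptions. Section 4 contains the perturbation estimates. In Section 5 we state the results and prove their sufficiency parts, and in Section 6 we prove necessity.

**2. The control model.** The state space $X$ and the action space $A$ are Borel spaces. The sets $A(x)$ of feasible actions are nonempty, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel. The function $F$ in (1) and the cost $c:\mathbb K\to[0,\infty)$ are Borel. Policies are universally measurable and may use the past states, actions and disturbances. The average cost of a policy $\pi$ is
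$$J(\pi,x):=\limsup_{n\to\infty}n^{-1}E_x^\pi\sum_{t<n}c(x_t,a_t).$$

For a density $\mu$ we write $\mu(f)=\int f(s)\mu(s)\,ds$ and $\mu(B)=\mu(1_B)$, and we put
$$P_\mu u(x,a):=\int u[F(x,a,s)]\mu(s)\,ds,\qquad T^\mu_\alpha u(x):=\inf_{a\in A(x)}\{c(x,a)+\alpha P_\mu u(x,a)\}.$$
Let $V^\mu_\alpha$ be the optimal $\alpha$-discounted cost when the disturbances have density $\mu$. This function is lower semianalytic and satisfies $V^\mu_\alpha=T^\mu_\alpha V^\mu_\alpha$ [2, Chapter 9]. An action $a\in A(x)$ is a *$\delta$-minimizer for $(\mu,\alpha)$ at $x$* if

$$c(x,a)+\alpha P_\mu V^\mu_\alpha(x,a)\le V^\mu_\alpha(x)+\delta.\tag{2}$$

For $\delta>0$ such actions can be selected in a universally measurable way [2, Proposition 7.50]. This remains true when $\mu$ depends on a sample, which may be treated as a constant component of the state.

We omit the superscript $\mu$ when $\mu=\varrho$. The letters $N,N',N_t$ always denote the horizons of $\alpha,\alpha',\alpha_t\in(0,1)$.

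**3. Assumptions.** Fix $p\in(1,\infty)$ and let $1/p+1/p'=1$. For a Borel function $W:X\to[1,\infty)$ put $\|u\|_W:=\sup_x|u(x)|/W(x)$.

ASSUMPTION 3.1. (a) There are $W$, $\beta_0\in(0,1)$ and $b_0<\infty$ such that, on $\mathbb K$,
$$c(x,a)\le W(x),\qquad P_\varrho W^p(x,a)\le\beta_0W^p(x)+b_0.$$

(b) For some $z\in X$, $\ \sup_{\alpha\in(0,1)}\|V_\alpha-V_\alpha(z)\|_W<\infty$.

We denote by $\mathcal M_p(\varrho)$ the class of models with density $\varrho$ that satisfy Assumption 3.1. The models of [7] belong to this class, by (6) and (13) there. They also satisfy the following condition, which we use only in Proposition 5.4.

ASSUMPTION 3.2. There is a probability measure $m$ on $X$ with $m(W^p)<\infty$, and for each $(x,a)\in\mathbb K$ a number $\psi(x,a)\ge0$, such that for all Borel $B\subset X$,
$$P_\varrho1_B(x,a)\ge\psi(x,a)m(B),\qquad P_\varrho W^p(x,a)\le\beta_0W^p(x)+\psi(x,a)m(W^p).$$

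The next condition is used only for histograms.

ASSUMPTION 3.3. The disturbances take values in $I=[0,1]^k$, and $\varrho$ is strictly positive and Hölder continuous of order $\sigma\in(0,1]$ on $I$.

Under Assumption 3.3 we set $\gamma:=\sigma/(2\sigma+k)\le1/3$ and

$$\nu_1:=3\gamma,\qquad\nu_2:=\frac{1+4\gamma}3,\qquad\nu_3:=1-\frac{1-2\gamma}p,\qquad\nu^*:=\min\{\nu_1,\nu_2,\nu_3\}.\tag{3}$$

REMARK 3.4. We have $\nu_2\le\nu_3$ exactly when $p\ge3/2$. The inequalities $\nu_2\le\nu_1$, $\ k\le3\sigma$ and $\nu_2\ge1-2\gamma$ are all equivalent to $\gamma\ge1/5$. In every case $2\gamma<\nu^*<1$.

**4. Preliminary results.** Assumption 3.1 is in force in this section. The letter $C$ denotes constants that depend only on the model and, when expectations are taken, on the initial state. We use two distances between densities, the first taken from [7]:
$$d(\mu,\mu'):=\sup_{(x,a)\in\mathbb K}\frac1{W(x)}\int W[F(x,a,s)]\,|\mu(s)-\mu'(s)|\,ds,\qquad h(\mu,\mu'):=\|\sqrt\mu-\sqrt{\mu'}\|_2.$$
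Put $\varepsilon_0:=(1-\beta_0^{1/p})/2$, $\beta:=1-\varepsilon_0$, $b:=b_0^{1/p}$ and $D:=\{\mu:d(\mu,\varrho)\le\varepsilon_0\}$. Assumption 3.1(a) alone gives, by Jensen's inequality and iteration,

$$P_\mu W\le\beta W+b,\quad 0\le V^\mu_\alpha\le C(W+N)\quad(\mu\in D),\qquad\sup_{t,\pi}E^\pi_xW^p(x_t)<\infty.\tag{4}$$

LEMMA 4.1. *Let $\mu\in D$ and $\eta\ge0$, and let $v$ be universally measurable with $\|v\|_W<\infty$. If $T^\mu_\alpha v\le v+\eta W$, then $V^\mu_\alpha\le v+C\eta(W+N)$. If $T^\mu_\alpha v\ge v-\eta W$, then $V^\mu_\alpha\ge v-C\eta(W+N)$.*

*Proof.* Let $y=V^\mu_\alpha-v$ in the first case and $y=v-V^\mu_\alpha$ in the second. Then $y(x)\le\eta W(x)+\alpha\sup_aP_\mu y(x,a)$. By (4), a bound $y\le rW+r'$ with $r,r'\ge0$ implies the same bound with the pair $(\eta+\beta r,\ br+\alpha r')$. Starting from $(\|y\|_W,0)$, these pairs converge to $(\eta,\ Nb\eta)/(1-\beta)$. ∎

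LEMMA 4.2. *There is a constant $j^*$ such that the functions $u^\mu_\alpha:=V^\mu_\alpha-j^*N$ have the following properties for $\mu\in D$:*

(a) $\|u_\alpha\|_W\le C$, *and* $j^*=\inf_\pi J(\pi,x)$ *for every* $x$;

(b) $|u^\mu_\alpha-u_\alpha|\le C_1d(\mu,\varrho)(W+N)$ *for a constant* $C_1>0$;

(c) $\|u^\mu_{\alpha'}-u^\mu_\alpha\|_W\le C\,|N'/N-1|\,\|u^\mu_\alpha\|_W$, *and in particular* $\|u^\mu_{\alpha'}-u^\mu_\alpha\|_W\le C|N'-N|$.

*Proof.* (a) Let $\phi_\alpha=V_\alpha-V_\alpha(z)$ and $j_\alpha=V_\alpha(z)/N$, so that $T_\alpha\phi_\alpha=\phi_\alpha+j_\alpha$. For $\alpha'>\alpha$ and $v=\phi_\alpha+j_\alpha N'$,
$$|T_{\alpha'}v-v|=|T_{\alpha'}\phi_\alpha-T_\alpha\phi_\alpha|\le CW/N.$$
Lemma 4.1, evaluated at $z$, gives $|j_{\alpha'}-j_\alpha|\le C/N$. Hence $j_\alpha$ has a limit $j^*$ as $\alpha\to1$, and $|j_\alpha-j^*|\le C/N$. This bounds $u_\alpha=\phi_\alpha+(j_\alpha-j^*)N$.

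Now define

$$\Delta_\alpha(x,a):=c(x,a)-j^*+\alpha P_\varrho u_\alpha(x,a)-u_\alpha(x).\tag{5}$$

Then $0\le\Delta_\alpha\le CW$ and $\inf_a\Delta_\alpha(x,a)=0$. Summing (5) along the process and using (4), we get for every policy

$$\Big|J(\pi,x)-j^*-\limsup_{n\to\infty}n^{-1}\sum_{t<n}E^\pi_x\Delta_\alpha(x_t,a_t)\Big|\le C/N.\tag{6}$$

Letting $\alpha\to1$ shows that $j^*=\inf_\pi J(\pi,x)$.

(b), (c) We have $T^\mu_\alpha u^\mu_\alpha=u^\mu_\alpha+j^*$. Applied to $v+j^*N$, Lemma 4.1 says that, for either choice of sign,

$$\pm(T^\mu_\alpha v-v-j^*)\le\eta W\quad\Longrightarrow\quad\pm(u^\mu_\alpha-v)\le C\eta(W+N).\tag{7}$$

For (b) take $v=u_\alpha$ and $\eta=Cd(\mu,\varrho)$. For (c) use (7) with discount factor $\alpha'$, $v=u^\mu_\alpha$ and $\eta=C|\alpha'-\alpha|\,\|u^\mu_\alpha\|_W$. Finally note that $|\alpha'-\alpha|N'=|N'/N-1|$ and $\|u^\mu_\alpha\|_W\le CN$. ∎

By (b), an error $\varepsilon$ in the density may distort the values by an amount of order $\varepsilon N$. For horizons near the critical one this amount tends to infinity, so the estimated values need not converge. The next lemma deals with this difficulty.

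For $S>0$ let $\zeta_S(w):=\min\{1,\max\{0,(S-w)/(2S)\}\}$. Given $\alpha$, $\tau\in(0,1]$, $\varepsilon\in(0,\varepsilon_0]$ and a density $\mu$ with $d(\mu,\varrho)\le\varepsilon$, define

$$S:=C_1\varepsilon N,\qquad w:=u^\mu_\alpha-u_\alpha,\qquad v:=u^\mu_\alpha-\tau S\,\zeta_S(w)^2.\tag{8}$$

LEMMA 4.3. *If $a$ is a $\delta$-minimizer for $(\mu,\alpha)$ at $x$, then for every $\mu'\in D$,*

$$c(x,a)-j^*+\alpha P_{\mu'}v(x,a)-v(x)\le(1+\tau)\delta+C\Big[d(\mu,\mu')+\tau\varepsilon+\frac{\varepsilon N h^2(\mu,\mu')}\tau\Big]W(x).\tag{9}$$

*Proof.* Write $\zeta=\zeta_S(w)$. The function $\bar w=S-2S\zeta$ is the truncation of $w$ to $[-S,S]$. By Lemma 4.2(b), $|w-\bar w|\le C_1\varepsilon W$. Thus $y:=u^\mu_\alpha-\bar w$ satisfies $\|y\|_W\le C$, and
$$u^\mu_\alpha=y+S-2S\zeta,\qquad v=y+S-S(2\zeta+\tau\zeta^2).$$
Put $Y(s):=\zeta[F(x,a,s)]-\zeta(x)\in[-1,1]$. Below, all functions are evaluated at $x$ or $(x,a)$.

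Since $\Delta_\alpha\ge0$, we have $c+\alpha P_\mu u_\alpha\ge u_\alpha+j^*-C\varepsilon W$. By (2), $c+\alpha P_\mu u^\mu_\alpha\le u^\mu_\alpha+j^*+\delta$. Subtraction gives $\alpha P_\mu w\le w+\delta+C\varepsilon W$. Replacing $w$ by $\bar w$ and using $(1-\alpha)S=C_1\varepsilon$, we obtain

$$-2S\mu(Y)=P_\mu\bar w-\bar w\le\delta+C\varepsilon W.\tag{10}$$

Let $h=h(\mu,\mu')$ and $q=\mu'(Y^2)^{1/2}$. The identity
$$\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})^2+2\sqrt{\mu'}(\sqrt\mu-\sqrt{\mu'})$$
and the Cauchy–Schwarz inequality give $\mu(Y)-\mu'(Y)\le h^2+2hq$. As $\tau q^2-8hq\ge-16h^2/\tau$, it follows that
$$2(1+\tau\zeta)\mu'(Y)+\tau q^2\ge2(1+\tau\zeta)\mu(Y)-20h^2/\tau.$$
Consequently, by (10),
$$\begin{aligned}P_{\mu'}v-v&=P_{\mu'}y-y-S[2(1+\tau\zeta)\mu'(Y)+\tau q^2]\\&\le[P_\mu y-y-2S\mu(Y)]+Cd(\mu,\mu')W-2S\tau\zeta\mu(Y)+20Sh^2/\tau\\&\le[P_\mu u^\mu_\alpha-u^\mu_\alpha]+Cd(\mu,\mu')W+\tau(\delta+C\varepsilon W)+20Sh^2/\tau.\end{aligned}$$
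Multiply by $\alpha$ and add the inequality $-(1-\alpha)v\le-(1-\alpha)u^\mu_\alpha+C_1\tau\varepsilon$. Then (9) follows from (2). ∎

COROLLARY 4.4. *If $d(\mu,\varrho)\le\varepsilon\in(0,\varepsilon_0]$, $\mu'\in D$ and $h(\mu,\mu')\le g\in(0,N^{-1/2}]$, then*
$$u^{\mu'}_\alpha-u^\mu_\alpha\le C[Nd(\mu,\mu')+\varepsilon N^{3/2}g]\,W.$$

*Proof.* Take $\tau=g\sqrt N$ and let $\delta\downarrow0$ in (9). This gives
$$T^{\mu'}_\alpha v-v-j^*\le C[d(\mu,\mu')+\varepsilon g\sqrt N]W.$$
Apply (7), and use $v\le u^\mu_\alpha$ and $W+N\le2NW$. ∎

**5. Admissible sequences of discount factors.** Let $\varrho_t(s)=\varrho_t(s;\xi_0,\dots,\xi_{t-1})$ be densities, jointly Borel in all arguments. Let $\alpha_t\to1$, and let $\delta_t\ge0$ with $\delta:=\limsup\delta_t<\infty$.

DEFINITION 5.1. A policy $\hat\pi$ is an *adaptive policy* for these data if, for each $t$, the action $a_t$ is a $\delta_t$-minimizer for $(\varrho_t,\alpha_t)$ at $x_t$. It is *exact* if this holds with $\delta_t\equiv0$.

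Exact policies exist when $A$ is finite, and they are adaptive policies for every choice of $\{\delta_t\}$.

Under Assumption 3.3 we use the following estimators. For $n$ a power of two, divide $I$ into
$$K=K_n:=\lceil n^{1/(2\sigma+k)}\rceil^k\asymp n^{1-2\gamma}$$
congruent cubes, called cells. For $n\le t<2n$, the *histogram* $\hat\varrho_t$ equals $(K/t)\,\#\{l<t:\xi_l\in B\}$ on each cell $B$, and the *frozen histogram* equals $\hat\varrho_n$. At $t=0$ both are the uniform density. Our main result is the following.

THEOREM 5.2. *Suppose that $\varrho$ satisfies Assumption 3.3, that $\varrho_t=\hat\varrho_t$, and that $\alpha_t\to1$ is nondecreasing. Let $\nu^*$ be as in (3).*

(a) *If $N_t=o(t^{\nu^*})$, then $J(\hat\pi,x)\le j^*+\delta$ for every model in $\mathcal M_p(\varrho)$, every adaptive policy and every $x$.*

(b) *Otherwise there are a two-action model in $\mathcal M_p(\varrho)$ and a state $x$ such that $J(\hat\pi,x)>j^*$ for every exact adaptive policy. The cost can be taken bounded if $\nu^*=\nu_1$ or $\nu^*=\nu_2$.*

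(c) *For the frozen histogram, (a) and (b) hold with $\nu_1$ in place of $\nu^*$.*

The next two statements allow any density, any estimators and nonmonotone sequences. Consider the condition

$$\lim_{n\to\infty}n^{-1}\sum_{t<n}\min\{1,|N_{t+1}/N_t-1|\}=0,\tag{11}$$

which says that $N_{t+1}/N_t\to1$ along a set of density one. It holds if $\kappa(n)=o(n)$. It also holds if $N_t$ is nondecreasing with $\log N_t=o(t)$. It fails if $N_t$ is an increasing geometric sequence.

THEOREM 5.3. *Let $\alpha_t\to1$.*

(a) *If Assumption 3.1 and (11) hold, and $N_td(\varrho_t,\varrho)\to0$ in probability, then $J(\hat\pi,x)\le j^*+\delta$ for every adaptive policy and every $x$.*

(b) *If (11) fails, there is a deterministic model satisfying Assumption 3.1, with countably many states, two actions and bounded cost, in which every exact adaptive policy has $J(\hat\pi,x)>j^*$ for some $x$. This holds for all estimators, including $\varrho_t=\varrho$.*

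PROPOSITION 5.4. *Suppose that Assumptions 3.1(a) and 3.2 hold and $d(\varrho_t,\varrho)\to0$ in probability. Then Assumption 3.1(b) holds, and $J(\hat\pi,x)\le j^*+\delta$ for every sequence $\alpha_t\to1$, every adaptive policy and every $x$.*

We first collect the properties of the histogram that we need. In statements about histograms, $n$ runs through the powers of two.

LEMMA 5.5. *Let Assumptions 3.1(a) and 3.3 hold.*

(a) *For each $\theta\in(0,1)$ there is $\Lambda<\infty$ with the following property. For all large $n$ there are events $G_n\supset\dots\supset G_{2n-1}$, with $G_t$ determined by $\xi_0,\dots,\xi_{t-1}$ and $P(G_{2n-1})\ge1-\theta$, such that on $G_t$,*

$$d(\hat\varrho_t,\varrho)\le\Lambda n^{-\gamma},\qquad h(\hat\varrho_t,\varrho)\le\Lambda n^{-\gamma},\tag{12}$$

*and, if $t+1<2n$,*

$$d(\hat\varrho_t,\hat\varrho_{t+1})\le\Lambda n^{-\nu_3},\qquad h(\hat\varrho_t,\hat\varrho_{t+1})\le\Lambda n^{-\gamma-1/2}.\tag{13}$$

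(b) *There is $c_0>0$ such that, with probability tending to one, $\hat\varrho_t\le2\varrho$ and $\|\hat\varrho_t-\varrho\|_1\ge c_0t^{-\gamma}$. This part uses only Assumption 3.3.*

*Proof.* Let $\tilde\varrho$ be obtained by averaging $\varrho$ over each cell. Then $\|\tilde\varrho-\varrho\|_\infty\le CK^{-\sigma/k}\le Cn^{-\gamma}$. On a cell $B$ we have $\hat\varrho_t-\tilde\varrho=KM_{t,B}/t$, where
$$M_{t,B}=\sum_{l<t}[1_B(\xi_l)-\varrho(B)].$$
Take $r=\max\{p',1/\gamma\}\ge3$. Since $\varrho(B)\asymp1/K$ and $n/K\to\infty$, the inequalities of Doob and Rosenthal give $E\max_{t\le2n}|M_{t,B}|^r\le C(n/K)^{r/2}$. Therefore
$$E\max_{n\le t<2n}\|\hat\varrho_t-\tilde\varrho\|_r^r\le Cn^{-\gamma r}.$$
Let $G_t$ be the event that $\|\hat\varrho_l-\tilde\varrho\|_r\le\Lambda_0n^{-\gamma}$ for all $n\le l\le t$. For $\Lambda_0$ large, $P(G_{2n-1})\ge1-\theta$. On $G_t$,
$$\|\hat\varrho_t-\tilde\varrho\|_\infty\le K^{1/r}\Lambda_0n^{-\gamma}\to0,$$
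so $\varrho/2\le\hat\varrho_t\le2\varrho$ for large $n$. As $\theta$ is arbitrary, this proves the first claim in (b).

Because $\varrho$ is bounded below, Hölder's inequality and Assumption 3.1(a) give $d(\mu,\mu')\le C\|\mu-\mu'\|_{p'}$ for densities on $I$. If $\mu\ge\varrho/2$, then also $h(\mu,\mu')\le C\|\mu-\mu'\|_2$. This yields (12).

If $B$ is the cell containing $\xi_t$ and $t+1<2n$, then

$$\hat\varrho_{t+1}-\hat\varrho_t=(K1_B-\hat\varrho_t)/(t+1).\tag{14}$$

On $G_t$ this function has $L_{p'}$-norm at most $CK^{1/p}/n$ and $L_2$-norm at most $CK^{1/2}/n$. This yields (13).

Finally, $\|\hat\varrho_t-\varrho\|_1\ge U:=t^{-1}\sum_B|M_{t,B}|$. From $E|M|\ge(EM^2)^{3/2}(EM^4)^{-1/2}$ we see that $EU$ is at least a positive multiple of $(K/t)^{1/2}\asymp t^{-\gamma}$. Changing one observation changes $U$ by at most $2/t$, so $\operatorname{Var}U\le2/t=o(t^{-2\gamma})$ by the Efron–Stein inequality. Chebyshev's inequality completes the proof of (b). ∎

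*Proof of Theorem 5.2(a), and of sufficiency in (c).* Fix $\theta,\tau\in(0,1)$, and take $\Lambda$ and $G_t$ from Lemma 5.5. For large $n$ put $\varepsilon=\Lambda n^{-\gamma}\le\varepsilon_0$ and $\bar N=N_{2n}$. Then $\bar N=o(n^{\nu^*})$, and in particular $\bar N=o(n)$.

For $n\le t<2n$, on $G_t$, let $S_t,w_t,v_t$ be given by (8) with $(\mu,\alpha)=(\varrho_t,\alpha_t)$. By Lemma 4.2, $|v_t|\le C(W+\varepsilon N_t)$. Lemma 4.3 with $\mu'=\varrho$, together with (12), shows that on $G_t$,

$$c(x_t,a_t)-j^*\le v_t(x_t)-P_\varrho v_t(x_t,a_t)+(1+\tau)\delta_t+\eta_nW(x_t),\tag{15}$$

where $\eta_n=C(\varepsilon+1/N_n+\varepsilon^3\bar N/\tau)$. Since $\bar N=o(n^{\nu_1})$, we have $\eta_n\to0$.

Next we bound the increments of $v_t$. Write $v_t=u_{\alpha_t}+\Gamma(S_t,w_t)$, where $\Gamma(S,w)=w-\tau S\zeta_S(w)^2$. This function equals $w-\tau S$ for $w\le-S$ and $w$ for $w\ge S$. For $|w|<S$ its partial derivatives are
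$$\partial_w\Gamma=1+\tau\zeta_S(w)\in[1,2],\qquad\partial_S\Gamma=-\tau(1-w^2/S^2)/4\le0.$$
Since $S_{t+1}\ge S_t$, on $G_{t+1}$ we have
$$v_{t+1}-v_t\le3|u_{\alpha_{t+1}}-u_{\alpha_t}|+2|u^{\varrho_{t+1}}_{\alpha_{t+1}}-u^{\varrho_{t+1}}_{\alpha_t}|+2(u^{\varrho_{t+1}}_{\alpha_t}-u^{\varrho_t}_{\alpha_t})^+.$$
Apply Lemma 4.2(c) to the first two terms. To the third apply (13) and Corollary 4.4 with $g=\Lambda n^{-\gamma-1/2}$, which is at most $\bar N^{-1/2}$ for large $n$. The result is

$$v_{t+1}-v_t\le[C(N_{t+1}-N_t)+\eta_n']W,\qquad\eta_n'=C\Lambda\frac{\bar N}{n^{\nu_3}}+C\Lambda^2\Big(\frac{\bar N}{n^{\nu_2}}\Big)^{3/2}\to0.\tag{16}$$

Let $n<n'\le2n$. Because the events $G_t$ decrease,
$$\sum_{t=n}^{n'-1}1_{G_t}[v_t(x_t)-v_t(x_{t+1})]\le C\Big(\bar N+\max_{t\le2n}W(x_t)\Big)+\sum_{t=n}^{n'-2}1_{G_{t+1}}(v_{t+1}-v_t)(x_{t+1}).$$
By (4) and (16), the expectation of the right side is at most $C(\bar N+n^{1/p}+n\eta_n')=o(n)$.

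Both $G_t$ and $v_t$ are determined before $\xi_t$ is drawn. So, after multiplying (15) by $1_{G_t}$ and taking expectations, we may replace $P_\varrho v_t(x_t,a_t)$ by $v_t(x_{t+1})$. Outside $G_t$ we use Hölder's inequality, which gives $E[W(x_t);G_t^c]\le C\theta^{1/p'}$. Altogether, uniformly in $n'$,
$$\sum_{t=n}^{n'-1}E^{\hat\pi}_x[c(x_t,a_t)-j^*]\le(1+\tau)\sum_{t=n}^{n'-1}\delta_t+Cn\theta^{1/p'}+o(n),$$
with $C$ independent of $\theta$ and $\tau$. Summing over the dyadic blocks gives $J(\hat\pi,x)\le j^*+(1+\tau)\delta+C\theta^{1/p'}$. Letting $\theta,\tau\to0$ proves (a).

For the frozen histogram, use $G_n$ in place of every $G_t$. The estimate is constant on each block, so (16) holds with $\eta_n'=0$. The rest of the argument needs only $\bar N=o(n^{\nu_1})$ and $\nu_1\le1$. ∎

*Proof of Theorem 5.3(a).* Write $d_t=d(\varrho_t,\varrho)$. If $\varrho_t\in D$, then (2) and Lemma 4.2(a), (b) give $\Delta_{\alpha_t}(x_t,a_t)\le\delta_t+CN_td_tW(x_t)$. Since $\Delta_\alpha\le CW$ always, in all cases
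$$\Delta_{\alpha_t}(x_t,a_t)\le\delta_t+C\min\{1,N_td_t\}W(x_t).$$
By (4) and Hölder's inequality, $\limsup_tE\Delta_{\alpha_t}(x_t,a_t)\le\delta$. Moreover, Lemma 4.2(a), (c) give
$$\|u_{\alpha_{t+1}}-u_{\alpha_t}\|_W\le C\min\{1,|N_{t+1}/N_t-1|\}.$$
Summing (5) with $\alpha=\alpha_t$, we find
$$\sum_{t<n}E[c(x_t,a_t)-j^*]\le C+\sum_{t<n}\Big[E\Delta_{\alpha_t}(x_t,a_t)+\frac C{N_t}+C\min\{1,|N_{t+1}/N_t-1|\}\Big].$$
Divide by $n$ and use (11). ∎

*Proof of Proposition 5.4.* We use the residual kernel, as in the fixed point approach of Vega-Amaya [10]. By Assumption 3.2, the transition law at $(x,a)$ minus $\psi(x,a)m$ is a subprobability measure. It integrates $W^p$ to at most $\beta_0W^p(x)$, and hence $W$ to at most $\beta_0^{1/p}W(x)$. Thus

$$|P_\mu y|\le\beta\|y\|_WW\qquad\text{if }\mu\in D,\ \|y\|_W<\infty\text{ and }m(y)=0.\tag{17}$$

For $\mu\in D$ put $\chi^\mu_\alpha=V^\mu_\alpha-m(V^\mu_\alpha)$ and $i^\mu_\alpha=m(V^\mu_\alpha)/N$. Then $T^\mu_\alpha\chi^\mu_\alpha=\chi^\mu_\alpha+i^\mu_\alpha$, and $0\le i^\mu_\alpha\le C$ by (4). From (17) we get $\|\chi^\mu_\alpha\|_W\le C+\beta\|\chi^\mu_\alpha\|_W$. This proves Assumption 3.1(b). Lemma 4.2 now gives $|i^\mu_\alpha-j^*|\le C(d(\mu,\varrho)+1/N)$.

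Fix $\alpha'$, and put $y=\chi^\mu_\alpha-\chi_{\alpha'}$ and $\eta=d(\mu,\varrho)+1/N+1/N'$. By (17),
$$|\alpha P_\mu\chi^\mu_\alpha-\alpha'P_\varrho\chi_{\alpha'}|\le(\beta\|y\|_W+C\eta)W.$$
The two optimality equations then give $\|y\|_W\le\beta\|y\|_W+C\eta$, so the left side above is at most $C\eta W$. Hence a $\delta_t$-minimizer for $(\mu,\alpha)$ satisfies $\Delta_{\alpha'}\le\delta_t+C\eta W$.

Take $(\mu,\alpha)=(\varrho_t,\alpha_t)$. As in the preceding proof, $\limsup_tE\Delta_{\alpha'}(x_t,a_t)\le\delta+C/N'$. Apply (6) and let $\alpha'\to1$. ∎

**6. Necessity of the conditions.** All our examples come from one stopping problem. Denote by $\omega$ a string of $t\ge0$ disturbances, and by $\varrho_t$ the estimate computed from it. A *contract* is a Borel function $Z(\omega;s_1,\dots,s_l)$, $l\ge1$. It is the payment due $l$ steps after stopping at $\omega$, when the disturbances since stopping have been $s_1,\dots,s_l$.

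We require $Z$ to be bounded for each fixed $t$. We also require that, for a constant $M_0$ and all strings $\omega$ and $\mathbf s$, the latter possibly empty,

$$Z\ge-M_0,\qquad E_\varrho|Z(\omega;\mathbf s,\xi_1')|^p\le M_0,\qquad\sum_{i\ge1}|E_\varrho Z(\omega;\mathbf s,\xi_1',\dots,\xi_i')|\le M_0.\tag{18}$$

Here, under $E_\mu$, the $\xi_i'$ are i.i.d. with density $\mu$. Define the price of the contract and the apparent gain from waiting one step by
$$H^\mu_\alpha(\omega):=\sum_{l\ge1}\alpha^lE_\mu Z(\omega;\xi_1',\dots,\xi_l'),$$
$$R_t(\omega):=H^{\varrho_t}_{\alpha_t}(\omega)-\alpha_t\int H^{\varrho_t}_{\alpha_t}(\omega,s)\varrho_t(s)\,ds.$$
In both terms of $R_t$, the estimate $\varrho_t$ is the one computed from $\omega$.

LEMMA 6.1. *Suppose that $R_t\ge0$ for all $t$ and $\omega$. Then there are a two-action model in $\mathcal M_p(\varrho)$ and a state $x$ such that every exact adaptive policy satisfies*

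$$J(\hat\pi,x)=j^*+\limsup_{n\to\infty}n^{-1}\sum_{t<n}E\min\{1,R_t(\xi_0,\dots,\xi_{t-1})\}.\tag{19}$$

*The cost is bounded if $Z$ is.*

*Proof.* There are running states $\omega$ and stopped states $(\omega;s_1,\dots,s_l)$. At a running state of length $t$ there are two actions:

- *wait*, which costs $M_0+\min\{1,R_t(\omega)\}$ and leads to the running state $(\omega,\xi)$;
- *stop*, which costs $M_0+1$ and leads to the stopped state $(\omega;\xi)$.

At a stopped state there is one action. It costs $M_0+Z$, and the new disturbance is appended to the string.

Let $W=M_0+1$ on running states and $W=M_0+1+|Z|$ on stopped states. By (18), $0\le c\le W$ and $P_\varrho W^p$ is bounded, so Assumption 3.1(a) holds.

On stopped states, $|V_\alpha-M_0N|\le|Z|+M_0$ by (18). On running states, stopping at once gives $V_\alpha\le M_0N+1+M_0$. Conversely, every policy pays at least $M_0$ per step until it stops, and the true price of the contract is at least $-M_0$. Hence $V_\alpha\ge M_0N-M_0$ on running states. So Assumption 3.1(b) holds and $j^*=M_0$.

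Start at the empty string, and suppose that the process is at a running state $\omega$ at time $t$. Write $H=H^{\varrho_t}_{\alpha_t}$. For the action *stop*, the left side of (2) equals $M_0N_t+1+H(\omega)$. For the action *wait*, since stopping is feasible one step later, it is at most
$$M_0+R_t(\omega)+\alpha_t\int[M_0N_t+1+H(\omega,s)]\varrho_t(s)\,ds=M_0N_t+\alpha_t+H(\omega).$$
This is strictly smaller. Thus an exact policy waits forever, which gives (19). ∎

*Proof of Theorem 5.3(b).* For $t=0$ let $Z=0$. For $t\ge1$ put $L=\lceil\min\{N_{t-1},N_t\}\rceil$, and let $\iota_t$ be the sign of $\alpha_t-\alpha_{t-1}$. Let $Z=-\iota_t\alpha_{t-1}^L$ for $l=1$, let $Z=\iota_t$ for $l=L+1$, and let $Z=0$ otherwise.

Then (18) holds. The price is $\iota_t\alpha(\alpha^L-\alpha_{t-1}^L)$, which vanishes at $\alpha=\alpha_{t-1}$. So the integral in the definition of $R_t$ is always zero, $R_0=0$, and
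$$R_t=\alpha_t|\alpha_t^L-\alpha_{t-1}^L|,\qquad t\ge1.$$
If (11) fails, there is $r>1$ such that $\max\{N_t/N_{t-1},N_{t-1}/N_t\}\ge r$ on a set of positive upper density. Along this set,
$$\liminf R_t\ge\exp(-1/r)-\exp(-1)>0,$$
and Lemma 6.1 applies. The costs depend only on the lengths of the strings. Identifying states with the same lengths gives a countable deterministic model. ∎

*Proof of Theorem 5.2(b), and of necessity in (c).* Let $\nu=\nu^*$ for the histogram and $\nu=\nu_1$ for the frozen histogram. We write $\gtrsim$ for an inequality up to a positive factor independent of $n$, $t$ and the sample. Since $N_t$ is nondecreasing and is not $o(t^\nu)$, there is an infinite set $\mathcal N$ of powers of two such that

$$N_t\gtrsim n^\nu,\qquad n\le t<2n,\quad n\in\mathcal N.\tag{20}$$

By Lemma 6.1 it suffices to find a contract with $R_t\ge0$ and

$$\sum_{n\le t<2n}E\min\{1,R_t\}\gtrsim n\qquad\text{for large }n\in\mathcal N.\tag{21}$$

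Put $e_t=\frac12\|\varrho_t-\varrho\|_1$ and $f_t=1_{\{\varrho_t>\varrho\}}-\varrho(\{\varrho_t>\varrho\})$. Since $e_t$ is the total variation distance between the two laws, for all samples we have

$$|f_t|\le1,\qquad\varrho(f_t)=0,\qquad\varrho(f_t^2)\le\tfrac14,\qquad|\varrho_t(f_{t+1})|\le e_t=\varrho_t(f_t).\tag{22}$$

By Lemma 5.5(b), for either estimator there is $c_1\in(0,1/2)$ such that

$$\min_{n\le t<2n}P(e_t\ge c_1n^{-\gamma})\to1.\tag{23}$$

In each case below, $Z$ has $\varrho$-mean zero in its last argument. The series in (18) therefore vanishes.

*Case 1: $\nu=\nu_1$, for either estimator.* The contract has a stake that appears to shrink under $\varrho_t$ but does not shrink under $\varrho$. Define
$$\lambda_t=\min\{e_t,(t+1)^{-\gamma}\},\qquad Y_t=\frac{\lambda_t}8\Big(\frac{\lambda_t}2-f_t(\xi_t)\Big),$$
$$y_0=1,\qquad y_{t+1}=\min\{1,\ y_t(1+Y_t)\}.$$
Then $|Y_t|\le3/16$, and $y_t\in(0,1]$ is a function of $\omega=(\xi_0,\dots,\xi_{t-1})$. Take
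$$Z(\omega;s_1,\dots,s_l)=y_tf_t(s_l).$$
This contract is bounded, and its price is $\alpha Ny_t\mu(f_t)$. If $\xi_t$ is drawn from $\varrho_t$, the mean of $Y_t$ is at most $-\lambda_t^2/16$. Hence, by (22),

$$R_t\ge\alpha_tN_te_t\big[y_t-y_t(1-\lambda_t^2/16)\big]\ge\alpha_tN_ty_t\lambda_t^3/16\ge0.\tag{24}$$

Under the true law, given the past, $Y_t$ has mean $\lambda_t^2/16$ and second moment at most $\lambda_t^2/128$. For $|Y|\le1/2$ we have $\log(1+Y)\ge Y-Y^2$ and $|\log(1+Y)|\le2|Y|$. So $\log(1+Y_t)$ has conditional mean at least $\lambda_t^2/32$ and conditional second moment at most $\lambda_t^2/32$.

The variables $U_t=-\log y_t\ge0$ satisfy $U_{t+1}=(U_t-\log(1+Y_t))^+$. Therefore
$$EU_{t+1}^2\le EU_t^2-E[\lambda_t^2U_t]/16+E\lambda_t^2/32.$$
Summation gives $\sum_{t<2n}E[\lambda_t^2U_t]\le Cn^{1-2\gamma}$. By Markov's inequality, for a sufficiently large constant $u$,
$$\sum_{n\le t<2n}P(\lambda_t\ge c_1n^{-\gamma},\ U_t>u)\le n/4.$$
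Together with (23), this shows that for large $n$,
$$\sum_{n\le t<2n}P(\lambda_t\ge c_1n^{-\gamma},\ y_t\ge\exp(-u))\ge n/2.$$
On these events, (20) and (24) give $R_t\gtrsim n^{\nu_1-3\gamma}=1$. This proves (21).

*Case 2: $\nu^*=\nu_2$ and $\varrho_t=\hat\varrho_t$.* The contract is fair under the previous estimate but costly under the current one. For $t\ge1$ put $L=\lceil t^{\nu_2}\rceil\le t$. Let $\Theta_t\subset I^L$ be the set on which $\varrho_t^{\otimes L}>\varrho_{t-1}^{\otimes L}$, and let
$$\varphi_t=1_{\Theta_t}-\varrho_{t-1}^{\otimes L}(\Theta_t).$$
Then $\varrho_{t-1}^{\otimes L}(\varphi_t)=0$, while $\ell_t:=\varrho_t^{\otimes L}(\varphi_t)$ is the total variation distance between the two product laws. Take
$$Z(\omega;s_1,\dots,s_l)=\varphi_t(s_1,\dots,s_L)f_t(s_l)\qquad\text{for }t\ge1,\ l>L,$$
and $Z=0$ otherwise. This contract is bounded. Its price $\alpha^{L+1}N\mu^{\otimes L}(\varphi_t)\mu(f_t)$ vanishes at $\mu=\varrho_{t-1}$. Hence $R_0=0$ and

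$$R_t=\alpha_t^{L+1}N_t\ell_te_t\ge0,\qquad t\ge1.\tag{25}$$

To estimate $\ell_t$, let $n<t<2n$ with $n$ large, and suppose that $\varrho_t\le2\varrho$. Let $B$ be the cell containing $\xi_{t-1}$, and put $q=\varrho_{t-1}(B)$ and $q'=\varrho_t(B)$. By (14), $q'=q+(1-q)/t$. Thus
$$q\le q'\le C/K,\qquad 1/(2t)\le q'-q\le1/t.$$
For each $u\in[q,q']$, Chebyshev's inequality shows that the law $\operatorname{Bin}(L-1,u)$ gives mass at least $3/4$ to the interval
$$\big[(L-1)q-2\sqrt{Lq'},\ (L-1)q'+2\sqrt{Lq'}\big].$$
This interval contains at most $2+4\sqrt{Lq'}$ integers. That number is at most $C\sqrt{L/K}$, because $L\gtrsim K$ by Remark 3.4. Hence some integer $j$ satisfies
$$\int_q^{q'}P(\operatorname{Bin}(L-1,u)=j)\,du\gtrsim n^{-1}\sqrt{K/L}.$$
Consider the event that more than $j$ of the $L$ coordinates lie in $B$. Since
$$\frac d{du}P(\operatorname{Bin}(L,u)>j)=L\,P(\operatorname{Bin}(L-1,u)=j),$$
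this event shows that $\ell_t\gtrsim\sqrt{LK}/n$.

For $n\in\mathcal N$, (20) implies $\alpha_t^{L+1}\gtrsim1$. By (23), (25) and Lemma 5.5(b), with probability tending to one uniformly in $n<t<2n$,
$$R_t\gtrsim n^{\nu_2}\cdot n^{(\nu_2+1-2\gamma)/2-1}\cdot n^{-\gamma}=n^{(3\nu_2-1-4\gamma)/2}=1.$$
This proves (21).

*Case 3: $\nu^*=\nu_3$ and $\varrho_t=\hat\varrho_t$.* The contract puts a large payment on the cell observed last. Let $\bar\varrho=\max_I\varrho$. For $n<t<2n$, let $B$ be the cell containing $\xi_{t-1}$, and put
$$\vartheta_t=K^{1/p}[\varrho_{t-1}(B)-\varrho(B)]/e_{t-1},$$
with $0/0=0$. If $|\vartheta_t|\le1$ and $K^{1/p}\ge2(\bar\varrho+1)$, define
$$g_t=K^{1/p}[1_B-\varrho(B)]-\vartheta_tf_{t-1}.$$
In all other cases, including $t=0$ and $t$ a power of two, let $g_t=0$. By (22), for $t\ge1$,
$$\varrho(g_t)=\varrho_{t-1}(g_t)=0,\qquad g_t\ge-(\bar\varrho+1),\qquad\varrho(|g_t|^p)\le C.$$
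So $Z(\omega;s_1,\dots,s_l)=g_t(s_l)$ is a contract, and $R_t=\alpha_tN_t\varrho_t(g_t)$.

If $g_t=0$, then $R_t=0$. Otherwise $g_t\ge K^{1/p}/2$ on $B$, and (14) gives
$$\varrho_t(g_t)=\frac Kt\int_Bg_t(s)\,ds\ge\frac{K^{1/p}}{2t}\gtrsim n^{-\nu_3}.$$
Thus $R_t\ge0$ always. By (20), $R_t\gtrsim1$ whenever $n\in\mathcal N$ and $g_t\ne0$.

Finally, $\xi_{t-1}$ is independent of $\varrho_{t-1}$, each cell has probability at most $\bar\varrho/K$, and $\sum_B|\varrho_{t-1}(B)-\varrho(B)|\le2e_{t-1}$. Hence
$$E|\vartheta_t|\le2\bar\varrho K^{1/p-1}\to0.$$
So $P(g_t\ne0)\to1$ uniformly in $n<t<2n$. This proves (21) and completes the proof of the theorem. ∎

COMMENTS. The three exponents have different origins. The exponent $\nu_1$ comes from the estimation error itself and is present for the frozen histogram as well. The exponents $\nu_2$ and $\nu_3$ come from the disagreement between consecutive estimates, measured by $h$ and by $d$, respectively. When $k<3\sigma$, ignoring the most recent observations therefore strictly enlarges the set of admissible sequences $\{\alpha_t\}$, even for bounded costs. The number of changes of a nondecreasing discount factor plays no part in Theorem 5.2.

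The necessity statements are worst-case statements about this policy over $\mathcal M_p(\varrho)$. The models of Section 6 are built from the density, the estimator and the sequence $\{\alpha_t\}$, and their states record the past disturbances. A particular model may tolerate longer horizons, as Proposition 5.4 shows. We have not determined the exact condition for histograms combined with nonmonotone discount factors, or for densities that are not bounded away from zero.
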